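# From Product Pairs to Shopping Carts: The Optimal Use of Product Embeddings for Next-item Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Product embeddings are trained on pairs of products, but they are often applied to carts and purchase histories, where they are added up or pooled by attention. We determine how well this can work. For any population of exchangeable shoppers and any $d$-dimensional embedding, we construct an encoder with $L$ pooling layers that predicts the next item from $m$ purchases with squared Hellinger error
$$O\big((d/m)^{1-2^{-L}}+\sqrt{\tau}\big).$$
Here $\tau$ is the misalignment between the embedding and the pairwise co-occurrence matrix. The bound needs no topic model or condition number, and it does not depend on the catalog size.

We then prove that both terms are unavoidable. For every co-occurrence spectrum, the spectral embedding matches the worst-case error of a recommender that knows all higher-order statistics. Moreover, no encoder with $L$ pooling layers and $m^{o(1)}$ pooled bits improves the exponent $1-2^{-L}$. This holds for arbitrary features and every commutative, associative pooling rule, even when the attention depends on the candidate item. Adding embeddings therefore needs quadratically longer histories than necessary in the worst case, and about $\log_2\log m$ attention layers remove the loss.

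**Keywords:** Representation learning; Product relation; Attention; Sufficient dimension reduction; Machine learning theory

## 1 Introduction

An e-commerce recommender rarely receives a single product. It receives a cart, a session, or years of purchases. The embeddings that represent those products, however, are usually fitted to pairwise co-occurrence. Practitioners bridge this gap by adding the embeddings, by attending to them [21], or by retrieving a few relevant items from the history [17]. It is unclear whether pairwise training keeps enough information for this use, and whether the pooling step then wastes it.

Xu et al. [19] raised both issues. They interpret skip-gram embeddings as a sufficient dimension reduction of a pairwise relatedness measure. They also bound the downstream error by the alignment between the embedding and that measure. Their bound covers tasks on a single product. They set aside tasks on sets of products, and they leave open the optimal way to exploit higher-order relations in the embedding space. In their cart experiment, the sum of embeddings beats the best single item, and an attention-weighted sum does better still.

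We answer these questions for exchangeable purchases. Our first key result is a generalization bound for carts in which the population enters only through a pairwise alignment error. Our second shows that the bound is optimal for every co-occurrence spectrum. Our third identifies the convergence exponent of every pooling depth.

The mechanism concerns minority interests. A sum over $m$ items has sampling noise of order $\sqrt m$, which hides an interest that accounts for fewer than $\sqrt m$ purchases. A second layer can suppress the dominant interests that the first layer found, and so resolve interests with $m^{1/4}$ purchases. We show that this process can be carried out for any embedding, and that no choice of features substantially accelerates it.

Our contributions are as follows.

- We give an explicit attention encoder and bound its next-item error for every population and every embedding (Theorem 1).
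- We characterize, up to constants, the worst-case error allowed by a given co-occurrence spectrum. This also gives a rule for choosing the embedding dimension (Theorem 2).
- We prove an unconditional lower bound for sum pooling, max pooling, target attention, top-$k$ retrieval and their multi-layer combinations. It matches the exponent of Theorem 1 at every fixed depth (Theorem 3).

## 2 Background and Related Work

Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants. We assume $m\ge3$ throughout.

| Notation | Meaning |
|---|---|
| $\mathcal I$ | The finite set of products. |
| $\theta$ | A shopper's taste: a random probability vector on $\mathcal I$. Its law is the *population*. |
| $i_1,\dots,i_m$ | The cart. Its items and the next item are independent draws from $\theta$. |
| $p_i$, $P_{i,j}$ | The popularity $\mathbb E\theta_i>0$ and the co-occurrence probability $\mathbb E\theta_i\theta_j$. |
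| $\mathbf K$ | The normalized co-occurrence matrix, $K_{i,j}=P_{i,j}/\sqrt{p_ip_j}$. |
| $\lambda_1\ge\lambda_2\ge\cdots$ | The eigenvalues of $\mathbf K$, padded with zeros. |
| $\mathbf Z$, $\mathbf z_i\in\mathbb R^d$ | An embedding matrix of full column rank, and its rows. |
| $H^2(u,v)$ | $\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$, for nonnegative vectors $u,v$. |

*Table 1: Notation.*

By de Finetti's theorem, this model covers every infinitely exchangeable purchase sequence. The matrix $\mathbf K$ is positive semidefinite and similar to a stochastic matrix, so $\lambda_k\in[0,1]$. It is determined by the popularities and the relatedness measure $R_{i,j}=\log(P_{i,j}/p_ip_j)$ that skip-gram fits [12, 19].

A recommender outputs a probability vector $\hat\theta$. We measure its error by $\mathbb E H^2(\theta,\hat\theta)$ and by the excess log loss $\mathbb E D_{KL}(\theta\,\|\,\hat\theta)$. Since $D_{KL}\ge H^2$, our lower bounds hold for both.

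**Definition 1.** An *$(L,B)$-recommender* uses finite commutative monoids $(G_\ell,\oplus)$, $\ell=1,\dots,L$, with $\sum_\ell\log_2|G_\ell|\le B$. For each candidate product $j$ it computes
$$y_\ell=\bigoplus_{t=1}^m\phi_\ell(j,y_1,\dots,y_{\ell-1};\,t,i_t)\in G_\ell,\qquad \ell=1,\dots,L.$$
It then computes a nonnegative score from $(j,y_1,\dots,y_L)$, and normalizes the scores over $j$ to obtain $\hat\theta$. The feature maps and the score are arbitrary functions, and they may depend on the population.

Only the pooled values count toward $B$. Some limit on precision is necessary, because one real number can encode the whole cart.

With fixed-point accumulators, the case $L=1$ includes adding embeddings, Deep Sets [20] and target attention [21]. It also includes max pooling, and top-$k$ retrieval followed by any network [17]. Larger $L$ includes stacks of induced-set attention [11] and of bidirectional linear attention [9]. In those models, the state of a token depends only on that token and on earlier pooled values. Full softmax self-attention and causal or recurrent models are not included.

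The closest statistical results assume an exact topic model. Kleinberg and Sandler [10] and Arora et al. [1] analyze linear estimators under condition-number assumptions, and [1, 2] analyze likelihood estimators of sparse topic weights. Freyaldenhoven [8] shows that the expected average embedding is an invertible linear image of the topic mixture. For an exactly $d$-dimensional family, the Hellinger rate $d/m$ is classical up to logarithms [3]. Those results do not control the error for an arbitrary population through pairwise statistics, and they do not address pooling depth. Empirically, pairwise models are competitive with sequence models on several benchmarks [16].

Lower bounds for set networks have mostly concerned the representation of specially chosen functions [22]. Chen, Peng and Wu [4] prove a depth hierarchy for decoder-only transformers on function composition. Our problem is statistical, with independent inputs given the shopper. Commutative aggregation was studied as a computational model in [6]. Our depth lower bound follows the round-elimination strategy of [14], and similar $\log\log$ adaptivity thresholds are known for batched bandits [15] and sparse recovery [18].

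## 3 The Generalization Bound of Cart Embeddings

Let $\mathbf U(Z)$ be an orthonormal basis for the columns of $\operatorname{diag}(p)^{1/2}\mathbf Z$. Define the *misalignment* of the embedding by
$$\tau(\mathbf Z)=\operatorname{tr}\mathbf K-\operatorname{tr}\big(\mathbf U(Z)^\top\mathbf K\,\mathbf U(Z)\big)
=\mathbb E\min_{\mathbf c\in\mathbb R^d}\sum_i\frac{(\theta_i-p_i\langle\mathbf z_i,\mathbf c\rangle)^2}{p_i}.\tag{1}$$
The two expressions agree because $\mathbf K$ is the second-moment matrix of $(\theta_i/\sqrt{p_i})_i$. The first expression involves only pairwise statistics. It is an eigenvalue-weighted analogue of the overlap score of [13, 19], and it applies to any embedding, however it was trained.

The encoder splits the cart into disjoint blocks of sizes $n_1,\dots,n_L$ and uses smoothing levels $h_0\ge\dots\ge h_L>0$. These depend only on $m,d,L$ and $\tau(\mathbf Z)$, and are specified in Appendix A.2. Start from $u=0$. Layer $\ell$ performs three steps, with $h=h_{\ell-1}$ and $n=n_\ell$.

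1. **Attention weights.** Find the positive vector $q$ that solves
$$q_i=u_i+hp_i+\frac hd\,\mathrm{lev}_i,\qquad
\mathrm{lev}_i=\frac{p_i^2\,\mathbf z_i^\top\mathbf M^{-1}\mathbf z_i}{q_i},\qquad
\mathbf M=\sum_i\frac{p_i^2\,\mathbf z_i\mathbf z_i^\top}{q_i}.\tag{2}$$
2. **Pooling.** Compute $\displaystyle\mathbf y=\frac1n\sum_{t\in\text{block }\ell}\frac{p_{i_t}}{q_{i_t}}\mathbf z_{i_t}$, with the rounding described in Appendix A.1.
3. **Decoding.** Replace $u_i$ by $\max\{0,\;p_i\langle\mathbf z_i,\mathbf M^{-1}\mathbf y\rangle\}$.

The output $\hat\theta$ is proportional to $u+h_Lp$.

The weight $p_i/q_i$ is large for products that the current estimate finds surprising. This is the reweighting used in Fisher scoring. The leverage term in (2) keeps those weights from inflating the variance. We adapt it from Firth's correction [7] and from Lewis weights [5]. Equation (2) is solved by a convex program.

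**Lemma 1.** *Suppose $u\ge0$ is computed from earlier blocks and $\mathbb EH^2(\theta,u)\le h$. Then (2) has a solution, and the output $u'$ of the layer satisfies*
$$\mathbb EH^2(\theta,u')\le\delta+5\sqrt{\delta h},\qquad\text{where }\ \delta=\frac{9d}{n}+\frac{\tau(\mathbf Z)}{h}.$$

When $\tau(\mathbf Z)=0$, each layer replaces the error by roughly its geometric mean with $d/n$. Iterating gives our first main result.

**Theorem 1.** *Take any population, any embedding of dimension $d\le m$, and any $L\ge1$. Put*
$$\varepsilon=(d/m)^{1-2^{-L}}+\sqrt{\tau(\mathbf Z)}.$$
*The encoder is an $(L,\,3Ld\log_2m)$-recommender, and*
$$\mathbb EH^2(\theta,\hat\theta)\le C\varepsilon,\qquad \mathbb ED_{KL}(\theta\,\|\,\hat\theta)\le C\varepsilon\log m.$$

Both proofs are in the appendix. The encoder needs only the embedding, the popularities and the number $\tau(\mathbf Z)$. It uses no statistic of three or more products.

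**Remark 1 (Adding embeddings).** The weights of the first layer do not depend on the cart. For $L=1$, the encoder is therefore a sum of fixed, rescaled embeddings, and its error is $O(\sqrt{d/m}+\sqrt{\tau(\mathbf Z)})$.

## 4 Optimality of the Pairwise Spectrum

The *spectral embedding* takes $\mathbf U(Z)$ to be the top $d$ eigenvectors of $\mathbf K$. Its misalignment is $\sum_{k>d}\lambda_k$. One might hope to remove the square root in Theorem 1, or to do better with higher-order statistics. In the worst case neither is possible, whatever the spectrum.

**Theorem 2.** *Let $1\ge\mu_1\ge\dots\ge\mu_J>0$, and set $\mu_k=0$ for $k>J$. Define*
$$\rho=\min_{k\ge0}\Big\{\frac km+\Big(\sum_{j>k}\mu_j\Big)^{1/2}\Big\}.$$
*Consider the populations with $\lambda_{k+2}\le\mu_k$ for all $k\ge1$.*

1. *For each of them, a spectral embedding with $\lceil\log_2\log_2m\rceil$ layers achieves $\mathbb EH^2(\theta,\hat\theta)\le C(\rho+1/m)$.*
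2. *For one of them, every function $\hat\theta$ of the cart has $\mathbb EH^2(\theta,\hat\theta)\ge\min\{1,\rho\}/32$, even if it is designed with full knowledge of the population.*

We defer the proof to the appendix. The square root comes from products that are popular overall but rare for the current shopper. If the shopper buys them at $\eta$ times their usual rate, her preferences among them contribute about $\eta^2$ to the spectrum. They nevertheless contribute about $\eta$ to the prediction error.

**Remark 2 (Choosing the dimension).** Theorem 2 selects $d$ by balancing $d/m$ against $(\sum_{k>d}\lambda_k)^{1/2}$. The optimal dimension thus depends on the length of the history. For the class $\lambda_k\lesssim k^{-a}$ with $a>1$, this gives $d\asymp m^{2/(a+1)}$ and the minimax error $m^{-(a-1)/(a+1)}$.

## 5 Pooling Depth and Sufficient Dimension Reduction

It remains to decide whether the layers are needed. A wide nonlinear feature map might allow one sum to do the work of several. Attention that depends on the candidate might also look directly at the relevant part of the cart. The next theorem limits both possibilities.

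**Theorem 3.** *For all $m\ge3$ and $L,B\ge1$, there is a population with $\operatorname{rank}\mathbf K\le CL\log m$ on which every $(L,B)$-recommender satisfies*
$$\mathbb EH^2(\theta,\hat\theta)\ge\frac{c}{B^3(L\log m)^8}\;m^{-(1-2^{-L})}.$$

The hard population is simple. Products have binary attributes, and tastes are affine functions of those attributes. Each shopper has a nested sequence of increasingly rare niches. In the innermost niche, she always buys one of two variants of a product. We show that $L$ layers cannot tell which variant, even when they are given a candidate from that niche.

The main step is that one pooled value is nearly independent of the purchases inside a sparse, unknown niche. Write $\mathrm{TV}$ for total variation distance.

**Lemma 2 (Masking).** *Let $A$ be a set of at most $m$ positions and $G$ a finite commutative monoid. Given maps $g_t:\{0,1\}\to G$, put*
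$$\Phi(Y)=\bigoplus_{t\in A}g_t(\mathbf 1[t\in Y]),\qquad Y\subseteq A.$$
*Let a random variable $\omega$ determine a set $S\subseteq A$ and probabilities $(\pi_t)_{t\in A}$. Suppose that, for some $\alpha,\beta>0$ and some integer $J\ge1$,*

- *$\pi_t\in[\beta,1/2]$ for $t\notin S$, and $\pi_t\le\alpha$ for $t\in S$;*
- *$\mathbb P(t\in S)\le1/(2J)$ for every $t\in A$.*

*Given $\omega$, let $Y$ contain each $t$ independently with probability $\pi_t$. For $E\subseteq S$, let $\nu_\omega(E)$ be the conditional law of $\Phi((Y\setminus S)\cup E)$ given $\omega$. Then, with $r=\lceil2\log_2m\rceil$,*
$$\mathbb E\,\mathrm{TV}\big(\nu_\omega(Y\cap S),\nu_\omega(\emptyset)\big)\le r\Big(\sqrt{2\log|G|/J}+2\alpha\sqrt{|A|/\beta}\Big)+\frac1m.$$

The proof, given in the appendix, hides decoy niches in the sampling noise of the other purchases. A short pooled value cannot describe all the decoys, and it cannot single out the true niche among them. No subtraction is used, which is why max pooling and retrieval are covered.

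The three theorems combine as follows. For $0\le\tau\le1$, let $\mathcal R$ be the worst-case Hellinger error of the best $(L,B)$-recommender. The worst case is over populations that admit an embedding of dimension at most $d$ and misalignment at most $\tau$.

**Corollary 1.** *Fix $L$, and suppose $d\ge CL\log m$ and $3Ld\log_2m\le B\le m^{o(1)}$. Then*
$$\mathcal R=m^{-(1-2^{-L})+o(1)}+\Theta(\sqrt\tau).$$

*Proof.* Theorem 1 gives the upper bound, and Theorem 3 gives the first term of the lower bound. For the second term, apply Theorem 2 with $\mu_1=\dots=\mu_{2m}=\tau/(2m)$. Then $\rho\ge\sqrt{\tau/2}$, and the top two eigenvectors have misalignment at most $\tau$. ∎

| Encoder | Layers | Worst-case error when $\tau=0$ |
|---|---|---|
| Adding, or one target attention | $1$ | $m^{-1/2}$ |
| Attention guided by a first sum | $2$ | $m^{-3/4}$ |
| Three pooling layers | $3$ | $m^{-7/8}$ |
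| Full-depth encoder | $\lceil\log_2\log_2m\rceil$ | $m^{-1}$ |

*Table 2: Optimal rates, up to logarithmic factors, when $d$ and $B$ are polylogarithmic and large enough for Theorems 1 and 3.*

With polylogarithmic $B$, Theorem 3 also shows that the last row needs $\log_2\log m-O(\log\log\log m)$ layers.

**Remark 3 (Sufficiency).** Suppose the pooled values $y=(y_1,\dots,y_L)$ do not depend on the candidate. The chain rule gives
$$I(\text{cart};\text{next item}\mid y)=\mathbb ED_{KL}\big(\theta\,\|\,\mathbb E[\theta\mid y]\big)-\mathbb ED_{KL}\big(\theta\,\|\,\mathbb E[\theta\mid\text{cart}]\big).$$
Fix $L$ and let $B=m^{o(1)}$. On the population of Theorem 3, the first term is at least $m^{-(1-2^{-L})-o(1)}$. The second is at most $m^{-1+o(1)}$, by Theorem 1. So an embedding can be lossless for pairs while no fixed number of narrow pooling layers is a sufficient dimension reduction of the cart.

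## 6 Conclusion

Pairwise alignment controls how well product embeddings serve whole carts. Pooling depth controls how quickly that accuracy is approached. This gives a minimax answer to the question in [19] about the optimal use of higher-order relations, and it is consistent with the gain from attention observed there.

The optimality statements are worst-case, and the depth separation concerns long histories. We have not determined the exact joint dependence on $d$ and $B$, and our depth lower bound does not cover full self-attention. We also do not prove that skip-gram training makes $\tau(\mathbf Z)$ small, although this is a property of pairwise statistics alone. We report no experiments.

## A Proofs

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{D_{KL}/2}$ and the bound
$$D_{KL}\big(\mathrm{Bern}(a)\,\|\,\mathrm{Bern}(b)\big)\le\frac{(a-b)^2}{b(1-b)}.\tag{3}$$
In A.1 and A.2 we abbreviate $\tau=\tau(\mathbf Z)$.

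### A.1 Proof for Lemma 1

**The weights exist.** Put $\mathbf a_i=p_i\mathbf z_i$, $b_i=u_i+hp_i>0$, and $\mathbf M(q)=\sum_i\mathbf a_i\mathbf a_i^\top/q_i$. For positive $q$, consider
$$\Psi(q)=\sum_i(q_i-b_i\log q_i)+\frac hd\log\det\mathbf M(q).$$
We have $\log\det\mathbf M(q)\ge\log\det\sum_i\mathbf a_i\mathbf a_i^\top-d\log\max_iq_i$. Hence $\Psi\to\infty$ when any coordinate tends to $0$ or $\infty$. By the Cauchy–Binet formula, $\Psi$ is strictly convex in $\log q$.

At the minimizer, $0=q_i\,\partial_i\Psi=q_i-b_i-(h/d)\mathrm{lev}_i$, which is (2). Since $\sum_i\mathrm{lev}_i=d$,
$$H^2(u,q)\le\sum_i(q_i-u_i)=2h.\tag{4}$$

**Features and rounding.** Let $\boldsymbol\psi_i=\mathbf M^{-1/2}\mathbf a_i/q_i$. By (2),
$$\|\boldsymbol\psi_i\|^2=\mathrm{lev}_i/q_i\le d/h,\qquad\sum_iu_i\|\boldsymbol\psi_i\|^2\le d.\tag{5}$$
Round each coordinate of $\boldsymbol\psi_i$ to the nearest multiple of $n^{-1/2}$. Let $\mathbf w$ be the average of the rounded features over the block, and set $\mathbf y=\mathbf M^{1/2}\mathbf w$. Rounding moves $\mathbf w$ by at most $\frac12\sqrt{d/n}$.

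**Bias and variance.** Write $\|v\|_q^2=\sum_iv_i^2/q_i$. The linear map
$$\mathcal A(\mathbf w)=\big(\langle\mathbf a_i,\mathbf M^{-1/2}\mathbf w\rangle\big)_i$$
is an isometry from $\mathbb R^d$ into $(\mathbb R^{\mathcal I},\|\cdot\|_q)$. With $\bar{\mathbf w}=\sum_i\theta_i\boldsymbol\psi_i$, the vector $\mathcal A(\bar{\mathbf w})$ is the orthogonal projection of $\theta$ onto its range.

The output $u'$ is the positive part of $\mathcal A(\mathbf w)$, and $\theta\ge0$. Therefore
$$X:=\|u'-\theta\|_q^2\le\|\mathbf w-\bar{\mathbf w}\|^2+\min_{\mathbf c}\sum_i\frac{(\theta_i-\langle\mathbf a_i,\mathbf c\rangle)^2}{q_i}.$$
Because $q_i\ge hp_i$, the last term has expectation at most $\tau/h$ by (1).

Condition on $\theta$ and the earlier blocks. The unrounded average has mean $\bar{\mathbf w}$ and total variance at most $n^{-1}\sum_i\theta_i\|\boldsymbol\psi_i\|^2$. Using $\theta_i\le2u_i+2(\sqrt{\theta_i}-\sqrt{u_i})^2$ and (5),
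$$\sum_i\theta_i\|\boldsymbol\psi_i\|^2\le2d+\frac{2d}{h}H^2(\theta,u).$$
The right side has expectation at most $4d$. Including the rounding error gives $\mathbb E\|\mathbf w-\bar{\mathbf w}\|^2\le(2+\frac12)^2d/n$. Thus $\mathbb EX\le\delta$.

**Passing to Hellinger distance.** Let $x_i=|\sqrt{\theta_i}-\sqrt{u_i'}|$. Then $x_i\sqrt{\theta_i}\le|\theta_i-u_i'|$ and $x_i^2\le|\theta_i-u_i'|$. Hence
$$x_i^2\sqrt{q_i}\le x_i^2\sqrt{\theta_i}+x_i^2\,|\sqrt{q_i}-\sqrt{\theta_i}|\le|\theta_i-u_i'|\,\big(x_i+|\sqrt{q_i}-\sqrt{\theta_i}|\big).$$
Divide by $\sqrt{q_i}$, sum over $i$, and apply Cauchy–Schwarz:
$$H^2(\theta,u')\le\sqrt X\,\big(H(\theta,u')+H(\theta,q)\big).$$
Since $\sqrt X\,H(\theta,u')\le\frac12(X+H^2(\theta,u'))$, we obtain
$$H^2(\theta,u')\le X+2\sqrt X\,H(\theta,q).$$
By (4) and the triangle inequality, $\mathbb EH^2(\theta,q)\le(1+\sqrt2)^2h$. Taking expectations and using $2(1+\sqrt2)<5$ proves the lemma. ∎

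### A.2 Proof for Theorem 1

The eigenvalues of $\mathbf K$ are at most one, so
$$\mathbb E\sum_i\theta_i^2/p_i=\operatorname{tr}\mathbf K\le d+\tau.\tag{6}$$

**Degenerate cases.** If $m<10^5d$ or $\tau>1/81$, the encoder outputs $p$. In these cases $\varepsilon\ge10^{-5}$. The claims follow from $H^2\le2$ and, by Jensen's inequality, $\mathbb ED_{KL}(\theta\,\|\,p)\le\log(d+\tau)\le\log m+\sqrt\tau$.

Otherwise, cap the number of layers at $\lceil\log_2\log_2(m/d)\rceil$. At that depth $(d/m)^{1-2^{-L}}\le2d/m$, so the cap costs at most a factor of two.

**The schedule.** Set
$$n_\ell=\lfloor m2^{\ell-L-1}\rfloor,\qquad\gamma_\ell=\frac{648d}{n_\ell},\qquad g_0=1,\qquad g_\ell=\sqrt{\gamma_\ell\,g_{\ell-1}},\qquad h_\ell=\max\{g_\ell,9\sqrt\tau\}.$$
The blocks fit in the cart, and $\gamma_\ell\le1296\cdot2^{L+1-\ell}d/m$. Since $2^L\le2\log_2(m/d)$ and $m/d\ge10^5$, we have $1\ge\gamma_1\ge\dots\ge\gamma_L$.

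Induction gives $\gamma_\ell\le g_\ell\le g_{\ell-1}$. Also,
$$g_L=\prod_{k=1}^L\gamma_{L+1-k}^{\,2^{-k}}\le4\,(1296\,d/m)^{1-2^{-L}}.$$
Therefore $h_L\le C\varepsilon$.

**The induction.** We claim that $\mathbb EH^2(\theta,u)\le h_\ell$ after layer $\ell$. Initially, $H^2(\theta,0)=1=h_0$.

At layer $\ell$, put $h=h_{\ell-1}$. In Lemma 1, $\delta\le\gamma_\ell/72+h/81\le h$, so the new error is at most $6\sqrt{\delta h}$.

We also have $\gamma_\ell h\le h_\ell^2$. Indeed, if $h=g_{\ell-1}$, then $\gamma_\ell h=g_\ell^2$. Otherwise $h=h_\ell\ge\gamma_\ell$. It follows that
$$36\,\delta h=\tfrac12\gamma_\ell h+36\tau\le\big(\tfrac12+\tfrac{36}{81}\big)h_\ell^2\le h_\ell^2,$$
which proves the claim.

**The number of bits.** By (5), $\|\boldsymbol\psi_i\|^2\le d/\gamma_\ell=n_\ell/648$. After multiplication by $\sqrt{n_\ell}$, the rounded features have integer coordinates of magnitude at most $n_\ell$. Their sum is therefore recovered exactly from its value in $\mathbb Z_{2m^2+1}^d$. This takes at most $3d\log_2m$ bits per layer.

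**The output.** Put $h=h_L$ and $v=u+hp$, so that $\hat\theta=v/\|v\|_1$. Then $\mathbb EH^2(\theta,v)\le4h$. Moreover,
$$H(v,\hat\theta)=\big|\sqrt{\|v\|_1}-1\big|\le H(\theta,v).$$
Hence $\mathbb EH^2(\theta,\hat\theta)\le16h$.

For the log loss, put $x_i=\theta_i/v_i$. Since $\|v\|_1-1-\log\|v\|_1\ge0$,
$$D_{KL}(\theta\,\|\,\hat\theta)\le\sum_iv_i\,(x_i\log x_i-x_i+1).$$
We use the standard inequality
$$x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2,$$
which follows by differentiating in $\sqrt x$ on each side of $1$.

When $x_i>m^2$, we have $\log x_i\le2\log m+x_i/m^2$ and $(\sqrt{\theta_i}-\sqrt{v_i})^2\le\theta_i$. Since $v_i\ge hp_i$,
$$D_{KL}(\theta\,\|\,\hat\theta)\le(2+2\log m)\,H^2(\theta,v)+\frac1{hm^2}\sum_i\frac{\theta_i^2}{p_i}.$$
By (6) and $h\ge\gamma_L\ge648d/m$, the last term has expectation at most $h$. ∎

### A.3 Proof for Theorem 2

For part 1, let $k$ attain the minimum in $\rho$. Apply Theorem 1 to the spectral embedding of dimension $\min\{k+2,|\mathcal I|\}$. The claim is trivial if this dimension exceeds $m$.

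For part 2, define
$$w_j(\eta)=\min\Big\{\frac{\mu_j}{\eta^2},\frac1{m\eta}\Big\},\qquad j\le J.$$
If $\sum_jw_j(1)\ge1$, take $\eta=1$ and scale the weights down to have sum one. Otherwise, use continuity to choose $\eta\in(0,1)$ with $\sum_jw_j(\eta)=1$.

In the second case, let $k=\#\{j:\mu_j\ge\eta/m\}$. Then
$$\eta=\frac km+\frac1\eta\sum_{j>k}\mu_j,$$
so $\rho\le2\eta$. In both cases the weights are nonincreasing, and
$$\sum_jw_j=1,\qquad\eta^2w_j\le\mu_j,\qquad\eta w_j\le1/m,\qquad\eta\ge\tfrac12\min\{1,\rho\}.$$

The catalog consists of the products $(j,\pm)$ and a filler product, which is omitted if $\eta=1$. There are two equally likely types of shopper.

- A *heavy* shopper has $\theta_{j,\pm}=w_j/2$.
- A *light* shopper has independent uniform signs $\sigma_j$, with $\theta_{j,\sigma_j}=\eta w_j$ and $\theta_{j,-\sigma_j}=0$. Her remaining mass is on the filler.

Then $p_{j,\pm}=(1+\eta)w_j/4$. The mean tastes of the two types contribute a matrix of rank at most two to $\mathbf K$. The signs contribute mutually orthogonal rank-one terms, with eigenvalues
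$$\frac12\Big(\frac{\eta w_j}{2}\Big)^2\frac2{p_{j,+}}=\frac{\eta^2w_j}{1+\eta}\le\mu_j.$$
Weyl's inequality gives $\lambda_{j+2}\le\mu_j$ for every $j$.

For a light shopper, the pair $(j,\pm)$ is absent from the cart with probability at least $(1-1/m)^m\ge1/4$. On that event, $\sigma_j$ is uniform given the cart. For every real $x$,
$$\tfrac12\big[(\sqrt{\eta w_j}-x)^2+x^2\big]\ge\eta w_j/4.$$
So the two products of the pair contribute at least $\eta w_j/2$ to the conditional expected error. Summing over $j$ gives
$$\mathbb EH^2(\theta,\hat\theta)\ge\tfrac12\cdot\tfrac14\cdot\tfrac\eta2\ge\min\{1,\rho\}/32.\qquad∎$$

### A.4 Proof for Lemma 2

Put $\epsilon_0=\sqrt{2\log|G|/J}+2\alpha\sqrt{|A|/\beta}$. Let $(\omega_k,S_k,E_k)$, $k=1,\dots,J$, be independent copies of $(\omega,S,Y\cap S)$, the first being the original. Put $U=\bigcup_{k\ge2}S_k$. We first prove
$$\mathbb E\,\mathrm{TV}\big(\nu_\omega(E_1),\nu_\omega(E_1\cap U)\big)\le\epsilon_0.\tag{7}$$

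Let
$$F_k=E_k\setminus\bigcup_{k'\ne k}S_{k'}.$$
These sets are disjoint, and $E_1\setminus F_1=E_1\cap U$. Let $\xi_1,\dots,\xi_J$ be independent fair bits. Starting from the background $X=Y\setminus S_1$, form $X'$ by setting the membership of every $t\in F_k$ to $\xi_k$, for each $k\ge2$.

**The decoys are hard to detect.** Condition on all the $\omega_k$, on $E_1$, and on $\xi_2,\dots,\xi_J$. Each position outside $S_1$ can be overwritten by at most one copy. This happens with probability at most $\alpha$, independently across positions.

Thus $X'$ has independent coordinates, whose probabilities differ from those of $X$ by at most $\alpha$. By (3) and Pinsker's inequality, the laws of $X$ and $X'$ are within $\alpha\sqrt{|A|/\beta}$. The same holds after averaging over the bits. Replacing $X$ by $X'$ in both laws in (7) therefore costs at most $2\alpha\sqrt{|A|/\beta}$.

**The pooled value says little about $\xi_1$.** Now condition on all the pairs $(\omega_k,E_k)$. Consider the input that equals $X'\cup E_1$ when $\xi_1=1$, and $X'\cup(E_1\setminus F_1)$ when $\xi_1=0$. Its pooled value is $W\oplus W'$, where
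$$W=\bigoplus_{k=1}^J\bigoplus_{t\in F_k}g_t(\xi_k).$$
The term $W'$ pools the remaining positions and is independent of all the bits.

Under this conditioning the bits are independent, so $\sum_kI(\xi_k;W)\le\log|G|$. The definition of $W$ is symmetric in the copies. Averaging over the conditioning therefore gives $\mathbb E\,I(\xi_1;W)\le\log|G|/J$.

By Pinsker's inequality, the laws of $W$ given $\xi_1=0$ and given $\xi_1=1$ are within $\sqrt{2I(\xi_1;W)}$. Combining with the independent term $W'$ cannot increase this distance. Jensen's inequality and the convexity of $\mathrm{TV}$ now give (7).

**Iteration.** Replace $\omega$ by $(\omega,U)$, and replace $\pi_t$ by $\pi_t\mathbf 1[t\in U]$ for $t\in S$. The hypotheses still hold and $\nu_\omega$ is unchanged, so (7) applies again.

After $r$ applications, the remaining set is $E_1\cap U_1\cap\dots\cap U_r$, where the $U_k$ are independent copies of $U$. Since $\mathbb P(t\in U)\le1/2$, this set is nonempty with probability at most $m2^{-r}\le1/m$. The triangle inequality finishes the proof. ∎

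### A.5 Proof for Theorem 3

**Parameters.** Set
$$r=\lceil2\log_2m\rceil,\qquad\kappa=\frac1{100Lr},\qquad J=\lceil3B/\kappa^2\rceil.$$
Let $s$ be the least integer with $0.6^s\le1/(2J)$, and put
$$Q=2^s,\qquad\Gamma=sQ^2/\kappa^2.$$
We have $Q\le2(2J)^{1.36}$ and $s=O(\log J)$, so $\Gamma\le CB^3(L\log m)^8$. It suffices to prove the lower bound $m^{2^{-L}-1}/(10\Gamma)$.

If $m^{2^{-L}}<2Q$, this quantity is below $1/(32m)$. Theorem 2 with the one-term sequence $\mu_1=1$ then supplies a suitable population of rank at most three. So assume $m^{2^{-L}}\ge2Q$. In particular, $m\ge100L$ and $L\le\log_2\log_2m$.

For $\ell=1,\dots,L+1$, define
$$m_\ell=\frac m{Q^{\ell-1}},\qquad\eta_\ell=\frac{(\Gamma m/4)^{2^{1-\ell}}}{\Gamma m_\ell}.$$
Then $\eta_1=1/4$. For $\ell\le L$, direct substitution gives
$$\frac{\eta_{\ell+1}}{\eta_\ell}=\frac Q{(\Gamma m/4)^{2^{-\ell}}}\le\frac12,\qquad\frac{s\,m_\ell\,\eta_{\ell+1}^2}{\eta_\ell}=\kappa^2.\tag{8}$$

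**The population.** Let $n=\lceil50\log(100mL)\rceil$, so that $s\le n=O(\log m)$. There is a filler product, and there are $N=2^{nL+1}$ ordinary products. An ordinary product $x$ has attribute vectors $x^1,\dots,x^L\in\{0,1\}^n$ and a sign.

A shopper is specified by the following independent uniform choices:

- an attribute vector $v=(v^1,\dots,v^L)$;
- subsets $T_1,\dots,T_L$ of $\{1,\dots,n\}$, each of size $s$;
- a sign $\sigma$.

Define
$$f_\ell(x)=\frac1s\,\#\{k\in T_\ell:x^\ell_k\ne v^\ell_k\}\quad(\ell\le L),\qquad f_{L+1}(x)=\mathbf 1[x\text{ has sign }\sigma].$$
Put $f=\sum_{\ell=1}^{L+1}\eta_\ell f_\ell$, which is at most $1/2$. The taste is $\theta_x=f(x)/N$, with the remaining mass on the filler. Every taste is affine in the attributes and the sign, so $\operatorname{rank}\mathbf K\le nL+3$.

**Reduction to one comparison.** Call an attribute vector $x$ *innermost* if $f_1(x)=\dots=f_L(x)=0$. There are $NQ^{-L}/2$ such vectors. For each of them, $\theta_{x,\sigma}=\eta_{L+1}/N$ and $\theta_{x,-\sigma}=0$.

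Call $x$ *misranked* if $(x,\sigma)$ does not score strictly higher than $(x,-\sigma)$. A misranked innermost $x$ contributes at least $\eta_{L+1}/(2N)$ to $H^2(\theta,\hat\theta)$, whatever the normalization of the scores.

Given $\sigma$, the sets $T_\ell$, and the values of $v$ on those sets, $v$ is a uniform innermost vector and is independent of the cart. Hence
$$\mathbb EH^2(\theta,\hat\theta)\ge\frac{Q^{-L}\eta_{L+1}}4\,\mathbb P(v\text{ is misranked})\ge\frac{m^{2^{-L}-1}}{4\Gamma}\,\mathbb P(v\text{ is misranked}).\tag{9}$$
It remains to show that this probability is at least $0.4$.

Run the recommender for the candidates $(v,+)$ and $(v,-)$ in parallel. This uses $L$ layers and $2B$ bits. Let $\Pi_\ell$ be the transcript of the first $\ell$ layers. The comparison of the two scores is a function of $(v,\Pi_L)$.

**An idealized cart.** Generate the cart as follows. Draw independent uniform ordinary products $x_1,\dots,x_m$. Put $t$ in a set $Y$ with probability $f(x_t)$, independently over $t$. The item $i_t$ is $x_t$ if $t\in Y$, and is the filler otherwise.

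Define
$$A_1=\{1,\dots,m\},\qquad A_{\ell+1}=\{t\in A_\ell:f_\ell(x_t)=0\}\quad(\ell\le L).$$
Then $\mathbb E|A_\ell|=m_\ell$.

In the *idealized* model, a position $t\in A_\ell\setminus A_{\ell+1}$ with $\ell\le L$ belongs to $Y$ with probability $\eta_\ell f_\ell(x_t)$. Positions in $A_{L+1}$ are unchanged. The new probability lies in $[\eta_\ell/s,1/4]$ and differs from the true one by at most $2\eta_{\ell+1}$.

By (3) and (8), the divergence between the two joint laws is at most $8L\kappa^2$. Their total variation distance is therefore at most $2\sqrt L\,\kappa\le0.02$. We work in the idealized model from now on.

Let $\mathcal G$ be the event that, for all $t$ and $\ell$, the vectors $x_t^\ell$ and $v^\ell$ agree in at most $0.6n$ coordinates. Hoeffding's inequality gives
$$\mathbb P(\mathcal G^c)\le mLe^{-n/50}\le0.01.$$
Fix $(v,x_1,\dots,x_m)\in\mathcal G$. The sets $T_\ell$ remain independent and uniform, and for every $t$,
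$$\mathbb P_{T_\ell}\big(f_\ell(x_t)=0\big)\le0.6^s\le\frac1{2J}.\tag{10}$$

**Eliminating one layer at a time.** Write $\mathcal T=(T_1,\dots,T_L,\sigma)$ and $Y_\ell=Y\cap A_\ell$. We construct laws $\Lambda_\ell$ on transcripts that depend on $\mathcal T$ only through $T_1,\dots,T_\ell$. Let
$$\Delta_\ell=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\Pi_\ell\mid\mathcal T,Y_{\ell+1}),\,\Lambda_\ell\big).$$
Take $\Lambda_0$ to be the law of the empty transcript, so that $\Delta_0=0$. We show that
$$\Delta_\ell\le\Delta_{\ell-1}+r\Big(\kappa+2\eta_{\ell+1}\,\mathbb E\sqrt{s|A_\ell|/\eta_\ell}\Big)+\frac1m.\tag{11}$$

Fix $T_1,\dots,T_{\ell-1}$. This fixes $A_\ell$ and the law of $Y\setminus A_\ell$. In the idealized model, $Y\setminus A_\ell$ is then independent of $(\mathcal T,Y_\ell)$.

A transcript $\zeta$ of the first $\ell-1$ layers determines the feature maps of the first $\ell$ layers. Let $\Phi_\zeta(Y_\ell)$ be the tuple of their pooled values over the positions in $A_\ell$. Let $\Phi'_\zeta$ be the corresponding tuple over the other positions. Both lie in a product monoid $G$ with $\log_2|G|\le2B$. Moreover,
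$$\Pi_\ell=(\zeta,y)\quad\Longleftrightarrow\quad\Phi_\zeta(Y_\ell)\oplus\Phi'_\zeta=(\zeta,y).$$
So, given $(\mathcal T,Y_\ell)$ and $\Pi_{\ell-1}=\zeta$, the law of the next answer has the form $\mathcal N(\cdot\mid\zeta,\Phi_\zeta(Y_\ell))$. The kernel $\mathcal N$ depends on $\mathcal T$ only through $T_1,\dots,T_{\ell-1}$. We define it arbitrarily where the conditioning event has probability zero.

Consequently, $\mathrm{Law}(\Pi_\ell\mid\mathcal T,Y_\ell)$ is obtained by drawing $\zeta$ from $\mathrm{Law}(\Pi_{\ell-1}\mid\mathcal T,Y_\ell)$ and then applying $\mathcal N$. We modify this procedure twice.

1. Draw $\zeta$ from $\Lambda_{\ell-1}$ instead. This costs $\Delta_{\ell-1}$ in expected total variation. Averaging over $Y_\ell\setminus A_{\ell+1}$ does not increase the cost. After that averaging, the second argument of $\mathcal N$ has the law $\nu_\omega(Y_{\ell+1})$ of Lemma 2, with
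$$\Phi=\Phi_\zeta,\qquad A=A_\ell,\qquad S=A_{\ell+1},\qquad\omega=(T_\ell,\dots,T_L,\sigma).$$
2. Replace $\nu_\omega(Y_{\ell+1})$ by $\nu_\omega(\emptyset)$. The transcript $\zeta$ is now independent of $(\omega,Y_\ell)$. By (10), Lemma 2 applies for each $\zeta$, with $\beta=\eta_\ell/s$ and $\alpha=\eta_{\ell+1}$. Since $2\log|G|\le3B\le J\kappa^2$, the expected cost is at most the remaining terms in (11).

Let $\Lambda_\ell$ be the resulting law. The law $\nu_\omega(\emptyset)$ depends on $\omega$ only through $T_\ell$, so $\Lambda_\ell$ has the required form. This proves (11).

**Conclusion.** Sum (11) over $\ell$ and average over $(v,x_1,\dots,x_m)$. Jensen's inequality and (8) give
$$\mathbb E[\mathbf 1_{\mathcal G}\,\Delta_L]\le3Lr\kappa+L/m\le0.04.$$
The law $\Lambda_L$ does not depend on $\sigma$. If the transcript were drawn from it, $v$ would be misranked with probability at least $1/2$. In the true model, that probability is therefore at least
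$$\tfrac12-0.04-0.01-0.02>0.4.$$
Substituting into (9) completes the proof. ∎
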